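# On Unbalanced Optimal Transport without Condition Numbers: Cyclic Annealing and Near-Optimal Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many iterations a gradient method needs to solve Unbalanced Optimal Transport (UOT) to high accuracy. For measures with $n$ components and total mass $\alpha+\beta$, and a Kullback–Leibler penalty of weight $\tau$, we reach error $\varepsilon$ in $n\cdot\mathrm{polylog}(n\tau(\alpha+\beta)/\varepsilon)$ deterministic iterations. Each iteration consists of row sums, column sums and scalar operations. The bound involves neither the costs nor the smallest mass. Analogous bounds hold for standard and entropic Optimal Transport (OT), and we prove that $\Omega(n)$ passes are necessary for every local method whose visiting order is independent of the costs. The upper bounds follow from a general theorem: for any separable convex functions coupled by a matrix $A$, accelerated gradient descent with a periodically annealed regularizer reaches high accuracy in a number of steps that, up to logarithms, depends on $A$ alone.

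## 1 Introduction

UOT replaces the marginal constraints of OT by penalties, so that measures of different masses can be compared (Chizat et al., 2018). Its common solvers only act on individual entries and add up rows and columns. Nguyen, Nguyen, Zhou and Nguyen (2023) proposed squared $\ell_2$-norm regularization as a route to gradient methods whose complexity is logarithmic in both the accuracy and the penalty, and which can therefore also retrieve standard OT. We show that this goal can be reached with no condition number at all.

**Notations:** We write $\mathbf{KL}(r\|w)=\sum_i (r_i\log(r_i/w_i)-r_i+w_i)$ and $[t]_+=\max\{t,0\}$. Norms of plans and costs are entrywise, and $\|A\|_{\rm op}$ is the spectral norm. The symbol $\widetilde O$ hides logarithmic factors.

**Unbalanced Optimal Transport:** Let $n\ge2$, and let $\mathbf a,\mathbf b\in\mathbb R^n_+$ have total masses $\alpha,\beta$. Let $C\in[0,\infty]^{n\times n}$, where an infinite cost forbids an entry. For $\tau>0$ and $\eta\ge0$, the problem is
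$$\min_{X\ge0}\ \Big\{F(X):=\langle C,X\rangle+\eta\|X\|_2^2+\tau\mathbf{KL}(X\mathbf 1\|\mathbf a)+\tau\mathbf{KL}(X^\top\mathbf 1\|\mathbf b)\Big\}.\tag{1}$$
The case $\eta=0$ is UOT, and $\eta>0$ is its sparse variant.

**Definition 1.** A plan $X\ge0$ is *$\varepsilon$-approximate* if $F(X)\le\min F+\varepsilon$.

**Iterations:** One iteration performs a bounded number of the following operations: summing rows and columns, forming a matrix $(u_i+v_j)$, and applying a scalar operation to every coordinate. Scalar operations are elementary functions and proximal steps. A proximal step minimizes one univariate term of the primal or dual objective plus a linear term and powers of distances. We count these operations in exact real arithmetic, so an iteration uses $O(n^2)$ of them. For a general matrix $A$, products with $A$ and $A^\top$ replace the first two operations.

### 1.1 Open Problems and Motivation

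**The condition number:** The bound of Pham et al. (2020) for Sinkhorn's algorithm is linear in $\tau/\varepsilon$. The method GEM-UOT of Nguyen et al. takes $\widetilde O((\alpha+\beta)\kappa)$ steps, where $1/\kappa$ is the smallest mass. The factor $(\alpha+\beta)\kappa$ is at least $2n$ and can be arbitrarily large. Moreover, each step solves a quadratic program with the $n^2$ constraints $t_{ij}\ge u_i+v_j-C_{ij}$. This is itself a regularized transport dual, and it is delegated to a Newton-type routine. Later analyses of gradient methods (Genans, 2026; González-Sanz et al., 2026) give rates that depend on the regularization and on the measures.

**Annealing:** Lowering the regularization geometrically is a standard heuristic (Schmitzer, 2019). The convergence theory of annealed Sinkhorn covers only slow, polynomial cooling (Chizat, 2024; Lipinski and Buze, 2026). One would like a geometric schedule that provably works on every instance.

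**Gradient methods at high accuracy:** Restarted primal–dual methods converge linearly on OT, with bounds polynomial in the magnitude or precision of the data (Hinder, 2024; Lu and Yang, 2024). The closest earlier result is due to Cole, Hertrich, Tao and Végh (2024). They combine gradient steps with variable fixing to solve linear programs with only logarithmic dependence on the costs and the right-hand side. Their bound is cubic in the circuit imbalance of the matrix and gives $\widetilde O(n^5)$ steps for OT. It does not cover nonlinear objectives such as (1).

### 1.2 Contributions

- We solve (1) in $\widetilde O(n)$ iterations, for all costs and masses (Theorem 11). Analogous bounds hold for OT, including exact retrieval for integer data, and for entropic OT, with polylogarithmic dependence on the temperature (Theorems 12 and 13).
- We prove that the factor $n$ is optimal among local methods with a cost-independent visiting order, including stochastic ones (Theorem 15).
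- For any matrix $A$ and any separable convex objective, $\widetilde O(\chi\|A\|_{\rm op})$ iterations suffice, where $\chi$ is the largest norm of the inverse of a square submatrix (Corollary 7). No smoothness, strong convexity or polyhedrality is required. To our knowledge, this is the first such guarantee for a gradient method beyond linear programming.

| Method | Problem | Iterations |
|---|---|---|
| Pham et al. (2020) | UOT | $\widetilde O((\alpha+\beta)\tau/\varepsilon)$ |
| Nguyen et al. (2023) | UOT, OT | $\widetilde O((\alpha+\beta)\kappa)$ quadratic programs |
| Jambulapati et al. (2019) | OT | $\widetilde O(\Vert C\Vert_\infty/\varepsilon)$ |
| Cole et al. (2024) | OT | $\widetilde O(n^5)$ |
| This paper | UOT, OT, entropic OT | $\widetilde O(n)$ |

These results concern gradient methods, and they do not improve the best unrestricted running time. Our total work is $\widetilde O(n^3)$, while interior point methods with dynamic data structures take almost linear time (van den Brand et al., 2020; Chen et al., 2022). Combinatorial scaling methods also achieve cubic work (Bertsekas et al., 1997), with synchronous bounds of order $n^2$ rounds per phase (Goldberg and Tarjan, 1990).

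**Related techniques:** Our subproblems are those of the proximal method of multipliers (Rockafellar, 1976). The schedule recalls cyclic parameters for linear equations (Peaceman and Rachford, 1955) and double scaling for flows (Ahuja et al., 1992). The constant $\chi$ comes from weighted least squares (Stewart, 1989; Todd, 1990; Vavasis and Ye, 1996). Hochbaum and Shanthikumar (1990) proved related proximity bounds for separable problems. Our main new step is to split the monotonicity of the optimality conditions into a primal and a dual inequality, and to use these to contract over a whole annealing cycle.

**Paper Organization:** Section 2 sets up the duality. Section 3 proves the general theorem. Section 4 applies it to transport, and Section 5 gives the lower bound. The appendix states the external results that we use.

## 2 Background

### 2.1 Separable Problems

Let $A\in\mathbb R^{N\times m}$ be nonzero. Let $f(x)=\sum_e f_e(x_e)$ and $g(r)=\sum_i g_i(r_i)$ have closed proper convex terms. Put $h(y)=g^*(-y)=\sum_ih_i(y_i)$. The problem $\min_x f(x)+g(Ax)$ has the saddle function
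$$\mathcal L(x,y)=f(x)-\langle y,Ax\rangle-h(y).$$
We call $(p,q)$ a *residual* at $z=(x,y)$ if
$$p\in\partial f(x)-A^\top y,\qquad q\in\partial h(y)+Ax.$$
Saddle points are the points with residual zero. The residual map is monotone.

For transport, $N=2n$, $m=n^2$ and $AX=(X\mathbf 1,X^\top\mathbf 1)$.

### 2.2 Squared $\ell_2$-norm Regularization of Both Variables

Given a problem with data $f^0,g^0,h^0$ and a number $\mu>0$, let
$$f=f^0+\tfrac\mu2\|\cdot\|_2^2,\qquad h=h^0+\tfrac\mu2\|\cdot\|_2^2.\tag{2}$$
The regularized problem has a unique saddle point $z^\mu=(x^\mu,y^\mu)$.

**Lemma 2.** Let $r=Ax^\mu+\mu y^\mu$. For every $x$,
$$f^0(x^\mu)+g^0(r)+\mu\|z^\mu\|_2^2\le f^0(x)+g^0(Ax)+\mu\langle x^\mu,x\rangle,\tag{3}$$
and consequently
$$f^0(x^\mu)+g^0(r)\le f^0(x)+g^0(Ax)+\tfrac\mu4\|x\|_2^2.\tag{4}$$
If the original problem has a saddle point $z^0$, then $\|z^\mu\|_2\le\|z^0\|_2$.

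*Proof.* The optimality conditions read $A^\top y^\mu-\mu x^\mu\in\partial f^0(x^\mu)$ and $-y^\mu\in\partial g^0(r)$. Adding the subgradient inequalities at $x$ and $Ax$ gives (3). Completing the square gives (4). For the original problem, $-\mu z^\mu$ is a residual at $z^\mu$. Monotonicity yields $\langle z^\mu,z^\mu-z^0\rangle\le0$, which proves the last claim. ∎

Ordinary acceleration solves (2) in $\widetilde O(\|A\|_{\rm op}/\mu)$ iterations. We will make the dependence on $\mu$ polylogarithmic.

## 3 Complexity Analysis of Cyclic Annealing

### 3.1 List of Quantities and Assumptions

Fix a norm $\|\cdot\|$ on $\mathbb R^m$ with dual norm $\|\cdot\|_*$, and let $\psi=\frac12\|\cdot\|^2$.

**(A1)** Every $f_e$ and $h_i$ is $\mu$-strongly convex. We write $z^*=(x^*,y^*)$ for the saddle point.

**(A2)** The function $\psi$ is differentiable and $\sigma$-strongly convex for $\|\cdot\|$, with $0<\sigma\le1$. Also $\|x\|_2\le\|x\|\le\sqrt\Theta\|x\|_2$ and $\|Ax\|_2\le\Lambda\|x\|$.

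**(A3)** If the square submatrix $A_{IJ}$ is nonsingular and $x$ is supported on $J$, then $\|x\|\le\chi\|(Ax)_I\|_2$.

The Euclidean norm satisfies (A2) and (A3) for every matrix, with $\sigma=\Theta=1$, $\Lambda=\|A\|_{\rm op}$ and $\chi=\max_{I,J}\|A_{IJ}^{-1}\|_{\rm op}$.

By decreasing $\mu$, we may assume $\chi\mu\le1$. Define
$$L=1+\Big\lceil\log_2\frac{\Theta}{(\chi\mu)^2}\Big\rceil,\qquad\theta=\frac1{10L^{1/4}},\qquad K=\frac\chi\theta,\qquad G=1+\frac{K^2\Lambda^2}\sigma,$$
and, for $k=1,\dots,L$,
$$\omega_k=\frac{2^{1-k}}{\chi\mu},\qquad\eta_k=\frac{\omega_k}K,\qquad\rho_k=K\omega_k.$$
Then $\omega_L\le\chi\mu/\Theta$. Applying (A3) to a nonzero entry of $A$ gives $\chi\Lambda\ge1$, so
$$\sqrt G\ge K\Lambda\ge1/\theta\ge10.\tag{5}$$

### 3.2 Properties of Separable Problems

Monotonicity says that the sum of the two inner products in the next lemma is nonnegative. Separability lets us bound each one on its own.

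**Lemma 3.** Take two points and a residual at each. Let $(x,y)$ be the difference of the points and $(p,q)$ the difference of the residuals. Then
$$\langle x,p\rangle\ge-\chi\|p\|_*\|q\|_2,\qquad\langle y,q\rangle\ge-\chi\|p\|_*\|q\|_2,\tag{6}$$
$$\|x\|\le\chi\|q\|_2+\frac\Theta\mu\|p\|_*,\qquad\|y\|_2\le\chi\|p\|_*+\frac1\mu\|q\|_2.\tag{7}$$

*Proof.* The vectors $c=p+A^\top y$ and $d=q-Ax$ are differences of subgradients of $f$ and $h$. By (A1), $c_ex_e\ge\mu x_e^2$ and $d_iy_i\ge\mu y_i^2$ in every coordinate.

We prove the claims for all $(x,c,y,d)$ satisfying these inequalities. Those with no zero coordinate in $x$ or $y$ are dense among them. By continuity, we may therefore assume $c=W_1x$ and $d=W_2y$, with diagonal matrices $W_1,W_2\succeq\mu I$.

Solving $p=W_1x-A^\top y$ and $q=W_2y+Ax$ gives
$$x=M_1^{-1}p+Hq,\qquad y=M_2^{-1}q-H^\top p,\tag{8}$$
where
$$M_1=W_1+A^\top W_2^{-1}A,\qquad M_2=W_2+AW_1^{-1}A^\top,\qquad H=M_1^{-1}A^\top W_2^{-1}.$$

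For any vector $q'$, the vector $Hq'$ is a weighted least squares solution of the system $Aw=q'$, $w=0$. By Fact A, it is a convex combination of solutions of nonsingular square subsystems. Each such solution is zero, or is supported on a set $J$ and satisfies $(Aw)_I=q'_I$ with $A_{IJ}$ nonsingular. Thus (A3) gives $\|Hq'\|\le\chi\|q'\|_2$. By duality, $\|H^\top p\|_2\le\chi\|p\|_*$.

Since $M_1,M_2\succeq\mu I$, both parts of (6) and the second part of (7) follow from (8). Finally, $w=M_1^{-1}p$ satisfies $\frac\mu\Theta\|w\|^2\le\langle w,M_1w\rangle\le\|w\|\|p\|_*$. This gives the first part of (7). ∎

### 3.3 The Cyclic Annealing Method

**Algorithm Description:** A *cycle* starts with a point $(\bar x,\bar y)$ and a radius $D>0$ such that
$$\|\bar x-x^*\|\le D,\qquad\|\bar y-y^*\|_2\le\omega_1D.\tag{9}$$
Set $y_0=\bar y$. *Stage* $k$ approximates the saddle point $(\tilde x_k,\tilde y_k)$ of
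$$\mathcal L(x,y)+\eta_k\psi(x-\bar x)-\frac1{2\rho_k}\|y-y_{k-1}\|_2^2.$$
The primal center stays fixed during the cycle, while the dual center moves. Both $\eta_k$ and $\rho_k$ are halved at each stage, so all stages have the same condition bound $G$.

Define the primal response
$$x_k(y)=\operatorname*{argmin}_x\{f(x)+\eta_k\psi(x-\bar x)-\langle y,Ax\rangle\}.$$
We need an approximation $\hat x_k$ such that
$$\|\hat x_k(y)-x_k(y)\|\le G^{-4}D\quad\text{whenever}\quad\|x_k(y)-\bar x\|\le G^3D.\tag{10}$$
For the Euclidean norm, one iteration computes $x_k(y)$ exactly. A proximal gradient step on the dual is
$$\mathcal P_k(y)=\operatorname{prox}_{\rho_kh/G}\Big(y-\tfrac1G\big(y-y_{k-1}+\rho_kA\hat x_k(y)\big)\Big),$$
where $\operatorname{prox}_\varphi(y)$ minimizes $\varphi+\frac12\|\cdot-y\|_2^2$.

> **Algorithm 1 (one cycle).** Let $T=\lceil6\sqrt G\log G\rceil$ and $y_0=\bar y$.
>
> For $k=1,\dots,L$:
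> 1. Set $w_0=\hat w_0=\mathcal P_k(y_{k-1})$.
> 2. For $t=1,\dots,T$, set $w_t=\mathcal P_k(\hat w_{t-1})$ and $\hat w_t=w_t+\frac{\sqrt G-1}{\sqrt G+1}(w_t-w_{t-1})$.
> 3. Set $y_k=w_T$.
>
> Replace $(\bar x,\bar y,D)$ by $(\hat x_L(y_L),\,y_L,\,D/2)$.

**Complexity Analysis:** We call stage $k$ *accurate* if
$$\|y_k-\tilde y_k\|_2\le\theta\omega_kD\qquad\text{and}\qquad\|\hat x_k(y_k)-\tilde x_k\|\le\theta D.$$
The optimality conditions of the stage provide a residual of $\mathcal L$ at $(\tilde x_k,\tilde y_k)$:
$$p_k=-\eta_k\nabla\psi(\tilde x_k-\bar x),\qquad q_k=(y_{k-1}-\tilde y_k)/\rho_k.$$
Put $d_k=\|\tilde x_k-\bar x\|/D$ and $Q_k=\chi\|q_k\|_2/D$. Annealing drives $p_k$ toward zero. The key point is that $q_k$ stays small while this happens.

**Lemma 4.** Suppose that (9) holds and that all stages before $k$ are accurate. Then $Q_k\le1/6$ and $d_k\le7/6$.

*Proof.* Let $j\le k$. Since $\psi$ is half a squared norm,
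$$\|p_j\|_*=\eta_jd_jD,\qquad\langle\tilde x_j-\bar x,p_j\rangle=-\eta_jd_j^2D^2.$$
Compare stage $j$ with $z^*$ in the first inequality of (6). Together with (9), this gives
$$-\eta_jd_jQ_jD^2\le\langle\tilde x_j-x^*,p_j\rangle\le\eta_j(d_j-d_j^2)D^2.$$
Hence
$$d_j\le1+Q_j.\tag{11}$$

Next, compare stage 1 with $z^*$ in the second inequality of (6). Since $\tilde y_1-y^*=\bar y-y^*-\rho_1q_1$, we obtain $\rho_1\|q_1\|_2\le\omega_1D+\chi\|p_1\|_*$. Equivalently,
$$Q_1\le\theta+\theta^2d_1.\tag{12}$$

For $j\ge2$, compare stages $j$ and $j-1$ in the same inequality. Write $\Delta=q_j-q_{j-1}$ and use
$$\tilde y_j-\tilde y_{j-1}=-\rho_jq_j+(y_{j-1}-\tilde y_{j-1}).$$
As stage $j-1$ is accurate and $\chi\eta_j=\theta\omega_j$,
$$\rho_j\langle q_j,\Delta\rangle\le\big(\chi\|p_j-p_{j-1}\|_*+\theta\omega_{j-1}D\big)\|\Delta\|_2\le\theta\omega_jD\,(d_j+2d_{j-1}+2)\|\Delta\|_2.$$
Now $\|q_j\|_2^2-\|q_{j-1}\|_2^2=2\langle q_j,\Delta\rangle-\|\Delta\|_2^2$. Maximizing the resulting bound over $\|\Delta\|_2$ yields
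$$Q_j^2\le Q_{j-1}^2+\theta^4(d_j+2d_{j-1}+2)^2.\tag{13}$$

Let $Q=\max_{j\le k}Q_j$. Summing (13) and inserting (11) and (12), we find
$$Q\le\theta+\theta^2(1+Q)+\theta^2\sqrt L\,(5+3Q)\le\frac1{10}+\frac{6+4Q}{100}.$$
So $Q\le1/6$, and (11) finishes the proof. ∎

**Lemma 5.** Under (9) and (10), every stage is accurate.

*Proof.* We use induction on $k$. Strong convexity and (5) give
$$\|x_k(y)-x_k(y')\|\le\frac\Lambda{\sigma\eta_k}\|y-y'\|_2\le\frac G{\omega_k}\|y-y'\|_2.\tag{14}$$
We have $\tilde x_k=x_k(\tilde y_k)$, and $\tilde y_k$ minimizes $\Psi=\phi+\rho_kh$, where
$$\phi(y)=\tfrac12\|y-y_{k-1}\|_2^2+\rho_k\max_x\{\langle y,Ax\rangle-f(x)-\eta_k\psi(x-\bar x)\}.$$
The function $\phi$ is 1-strongly convex. Its gradient $y-y_{k-1}+\rho_kAx_k(y)$ is $G$-Lipschitz by the first inequality of (14). By Lemma 4,
$$\|y_{k-1}-\tilde y_k\|_2=\omega_kDQ_k/\theta\le r:=\sqrt G\,\omega_kD.$$

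As long as the premise of (10) holds at the queried points, the gradient errors are at most
$$\rho_k\Lambda G^{-4}D\le\xi:=G^{-7/2}\omega_kD\le r.$$
The usual inequality for one proximal gradient step gives
$$\Psi(w_0)-\Psi(\tilde y_k)\le\tfrac G2r^2-\tfrac G2\|w_0-\tilde y_k\|_2^2+\xi\|w_0-\tilde y_k\|_2\le Gr^2.$$
Fact B, strong convexity and $\sum_{j\ge0}(1-G^{-1/2})^{j/2}\le2\sqrt G$ then imply
$$\|w_t-\tilde y_k\|_2\le2\sqrt G\big(e^{-t/(2\sqrt G)}r+2\xi\big).\tag{15}$$
In particular, the next queried point lies within $18\sqrt G\,r$ of $\tilde y_k$, as does the first one. By (14), its response lies within $(18G^2+7/6)D\le G^3D$ of $\bar x$. Induction on $t$ shows that the premise of (10) always holds.

At $t=T$, (15) gives $\|y_k-\tilde y_k\|_2\le3G^{-2}\omega_kD$. By (10) and (14), $\|\hat x_k(y_k)-\tilde x_k\|\le4D/G$. Both bounds suffice by (5). ∎

**Theorem 6.** Under (A1)–(A3) and (10), each cycle preserves (9) while halving $D$. It uses $O(L\sqrt G\log G)$ gradient steps and evaluations of the primal response.

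*Proof.* We have $\Theta\eta_L/\mu\le\theta$ and $\chi^2\mu\eta_L\le\theta$. Comparing the last stage with $z^*$ in (7) gives
$$\max\Big\{\|\tilde x_L-x^*\|,\ \frac{\|\tilde y_L-y^*\|_2}{\omega_1}\Big\}\le(Q_L+\theta d_L)D\le\frac{17}{60}D.$$
The error of the accurate last stage adds at most $\theta D\le D/10$. The total is less than $D/2$. ∎

If $\|z^*\|_2\le R$, we may start from zero with $D=\sqrt\Theta R$. Both variables are then within Euclidean distance $\delta\le R$ of their optimal values after
$$\Big\lceil\log_2\frac{\sqrt\Theta R}{\chi\mu\delta}\Big\rceil\tag{16}$$
cycles.

**Corollary 7.** Let $A$ be any nonzero matrix, and suppose that a bound $\chi\ge\max_{I,J}\|A_{IJ}^{-1}\|_{\rm op}$ is given. Suppose that the separable problem $\min f^0(x)+g^0(Ax)$ has value $V$ and a saddle point of norm at most $R$, where $R\ge1$. For $\varepsilon\in(0,1)$, put $\ell=\log(2+\chi+\|A\|_{\rm op}+R/\varepsilon)$. Then
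$$O\big(\chi\|A\|_{\rm op}\,\ell^{9/4}\log(2\chi\|A\|_{\rm op}\ell)\big)$$
iterations produce a point within distance $\varepsilon$ of a point $x'$ such that, for some $r$,
$$\|Ax'-r\|_2\le\varepsilon,\qquad f^0(x')+g^0(r)\le V+\varepsilon.$$

*Proof.* Regularize with $\mu=\min\{1/\chi,\varepsilon/R^2\}$. By Lemma 2, $x'=x^\mu$ has the stated properties. Apply Theorem 6 in the Euclidean norm. Since $1/\chi\le\|A\|_{\rm op}$, both $L$ and (16) are $O(\ell)$. ∎

For linear programming, take $f^0(x)=\langle c,x\rangle$ on $x\ge0$, and let $g^0$ be the indicator of the right-hand side. The entries of $A_{IJ}^{-1}$ are bounded by the circuit imbalance of $(A\mid-I)$, the parameter of Cole et al. So $\chi$ can be taken as $N$ times that imbalance, and our bound is linear in it up to logarithms.

For transport, Lemma 8 below gives $\chi=O(n)$, while $\|A\|_{\rm op}=\sqrt{2n}$. The Euclidean method therefore takes $\widetilde O(n^{3/2})$ iterations. Each evaluates a positive part of the form $[u_i+v_j-C_{ij}+\eta_k\bar X_{ij}]_+$, as in the dual of Nguyen et al. We next remove the extra factor $\sqrt n$.

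### 3.4 Removing the Dependence on Degrees

Suppose that, up to the signs of its rows, $A$ is the node–arc incidence matrix of a loopless directed graph with $N$ nodes and $m\le N^2$ arcs. This includes transport. An iteration may also multiply by the entrywise absolute value $|A|$ and its transpose; for transport, $|A|=A$.

Let $x_{(i)}$ be the restriction of $x$ to the arcs meeting node $i$. Define
$$\gamma=\log(3m),\qquad s=1+\frac1{1+\gamma},\qquad\|x\|^2=\sum_{i=1}^N\|x_{(i)}\|_s^2.\tag{17}$$
This norm plays a role similar to that of the area-convex regularizers of Sherman (2017) and Jambulapati et al. (2019).

**Lemma 8.** The norm (17) satisfies (A2) and (A3) with $\sigma=s-1$, $\Theta=2m$, $\Lambda=3$ and $\chi=2N$.

*Proof.* Strong convexity follows by summing Fact C over the nodes. The other parts of (A2) follow from
$$\|w\|_2\le\|w\|_s\le\|w\|_1\le\min\{3\|w\|_s,\sqrt m\|w\|_2\}\qquad(w\in\mathbb R^m).$$

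If $A_{IJ}$ is nonsingular, then $J$ is a forest in which every tree has exactly one node outside $I$. Root each tree at that node, and let $x$ be supported on $J$. Then $|x_e|$ is at most the sum of $|(Ax)_i|$ over the nodes below $e$. The subtrees below the children of a node are disjoint. Including the arc to the parent, we get
$$\|x_{(i)}\|_1\le2\|(Ax)_I\|_1\le2\sqrt N\|(Ax)_I\|_2.$$
Squaring and summing proves (A3). ∎

The regularizer now couples the arcs, but its primal response can still be computed quickly.

**Lemma 9.** For the norm (17), an approximation satisfying (10) and lying in $\operatorname{dom}f$ can be computed in $O(\gamma^2\log(mG))$ iterations.

*Proof.* Translate by $\bar x$ and divide by $\eta_k$. We must approximate the minimizer $x^\circ$ of $\sum_e\varphi_e(x_e)+\psi(x)$, where each $\varphi_e$ is strongly convex and $\|x^\circ\|\le U:=G^3D$.

*Scalar responses.* For $c\ge0$, let $\zeta_e(c)$ minimize $\varphi_e(t)+\frac cs|t|^s$. If $0\le c<c'$, then
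$$\zeta_e(c')\text{ lies between }(c/c')^{1+\gamma}\zeta_e(c)\text{ and }\zeta_e(c).\tag{18}$$
To see this, assume by symmetry that $t=\zeta_e(c)\ge0$, and put $t'=\zeta_e(c')$. Monotonicity of $\partial\varphi_e$ gives
$$(t'-t)\big(c'|t'|^{s-1}\operatorname{sgn}t'-ct^{s-1}\big)\le0.$$
Outside the interval in (18), the two factors would have the same strict sign.

*A fixed point on the nodes.* For $\lambda\in\mathbb R_+^N$ and an arc $e$ with ends $i,j$, write $\lambda_e=\lambda_i+\lambda_j$. Define
$$\Gamma_i(\lambda)=\big\|(\zeta_e(\lambda_e))_{e\ni i}\big\|_s^{2-s},\qquad\lambda_i^*=\|x^\circ_{(i)}\|_s^{2-s}.$$
The optimality conditions give $x_e^\circ=\zeta_e(\lambda_e^*)$, so $\Gamma(\lambda^*)=\lambda^*$. Since $(1+\gamma)(2-s)=\gamma$, (18) shows that for $c\ge1$,
$$\lambda'_e\le c\lambda_e\ \ \forall e\ni i\quad\Longrightarrow\quad\Gamma_i(\lambda')\ge c^{-\gamma}\Gamma_i(\lambda).\tag{19}$$
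For $\lambda_i>0$ and $t\ge0$, the choice $c=1+t/\lambda_i$ gives
$$\lambda'_e\le\lambda_e+t\ \ \forall e\ni i\quad\Longrightarrow\quad\Gamma_i(\lambda)-\Gamma_i(\lambda')\le\gamma t\,\Gamma_i(\lambda)/\lambda_i.\tag{20}$$

*The iteration.* Start from $\lambda=U^{2-s}\mathbf 1\ge\lambda^*$ and repeat
$$\lambda^+=(1-\nu)\lambda+\nu\Gamma(\lambda),\qquad\nu=\frac1{4\gamma^2}.$$
We claim that $\Gamma(\lambda)\le3\gamma\lambda$ throughout. Initially $\Gamma(\lambda)\le\lambda^*\le\lambda$ by (19). If the claim holds for $\lambda$, then (19) and $\lambda^+\ge(1-\nu)\lambda$ give
$$\Gamma(\lambda^+)\le(1-\nu)^{-\gamma}\Gamma(\lambda)\le(1+2\gamma\nu)\Gamma(\lambda)\le(1-\nu+3\gamma\nu)\Gamma(\lambda)\le3\gamma\lambda^+.$$

Let $E=\|\lambda-\lambda^*\|_\infty$, and fix a node $i$ with $\Delta=\lambda_i-\lambda_i^*$. On its arcs, $\lambda_e^*\le\lambda_e+E-\Delta$ and $\lambda_e\le\lambda_e^*+E+\Delta$. Two applications of (20) yield
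$$-\gamma(E+\Delta)\le\Gamma_i(\lambda)-\lambda_i^*\le3\gamma^2(E-\Delta),$$
the left inequality being trivial if $\lambda_i^*=0$. As $3\gamma^2\nu\le1-\nu$, it follows that $|\lambda_i^+-\lambda_i^*|\le(1-\nu)E$.

*The output.* Let $\epsilon=G^{-7}/(12m\gamma)$. After $\lceil\nu^{-1}\log(1/\epsilon)\rceil$ steps, $\|\lambda-\lambda^*\|_\infty\le\delta:=\epsilon U^{2-s}$. Return $x_e=\zeta_e(\lambda_e+2\delta)$. This argument of $\zeta_e$ lies in $[\lambda_e^*,\lambda_e^*+4\delta]$.

If $x_e^\circ=0$, then $x_e=0$ by (18). Otherwise $\lambda_e^*\ge|x_e^\circ|^{2-s}$, and (18) gives
$$|x_e-x_e^\circ|\le4(1+\gamma)\delta\,|x_e^\circ|/\lambda_e^*\le8\gamma\epsilon U.$$
Hence $\|x-x^\circ\|\le12m\gamma\epsilon U=G^{-4}D$. ∎

From now on, write
$$\mathcal T(N,\ell)=N\ell^{9/4}\log^5(N\ell).$$

**Theorem 10.** On such a graph, assume (A1) with $\mu\le1/(2N)$, and let $\|z^*\|_2\le R$ with $R\ge1\ge\delta>0$. Then $x^*$ and $y^*$ can be approximated to Euclidean distance $\delta$ in $O(\mathcal T(N,\ell))$ iterations, where $\ell=\log(NR/(\mu\delta))$. All step sizes and loop lengths depend only on $N,m,\mu,R,\delta$.

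*Proof.* By Lemma 8, both $L$ and the number of cycles (16) are $O(\ell)$. Also $\sqrt G=O(N\ell^{1/4}\sqrt{\log N})$. Multiply the number of cycles by the costs in Theorem 6 and Lemma 9. ∎

## 4 Approximating UOT and Retrieving Standard OT

Throughout this section, $w=(\mathbf a,\mathbf b)\in\mathbb R_+^{2n}$.

### 4.1 Approximation of UOT

**Theorem 11.** For every instance of (1) and $0<\varepsilon\le\tau(\alpha+\beta)$, an $\varepsilon$-approximate plan can be computed in $O(\mathcal T(n,\ell))$ iterations, where
$$\ell=\log\frac{2n\tau(\alpha+\beta)}\varepsilon.$$

*Proof.* Rescale the plan and the objective so that $\tau=\alpha+\beta=1$. The target error becomes $\epsilon=\varepsilon/(\tau(\alpha+\beta))$. Take $f_{ij}^0(t)=C_{ij}t+\eta t^2$ on $t\ge0$, and $g^0(r)=\mathbf{KL}(r\|w)$. Regularize with
$$\mu=\big(\epsilon/(9n^{3/2})\big)^4.$$

Since $f^0,g^0\ge0$ and $F(0)=1$, inequality (3) gives $\|z^\mu\|_2\le\mu^{-1/2}$. Let $X^*$ minimize $F$, and put $S=2\|X^*\|_1$. The log-sum inequality gives $S\log S-S+1\le F(X^*)\le1$. Thus $\|X^*\|_2\le2$, and (4) yields
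$$f^0(X^\mu)+g^0(r)\le F(X^*)+\mu,\qquad\|r-AX^\mu\|_\infty\le\sqrt\mu.$$

By Theorem 10, we can compute $X$ with $\|X-X^\mu\|_2\le\sqrt\mu$ in the stated number of iterations. Return the thresholded plan $\widehat X=[X-2\sqrt\mu]_+$. Entrywise,
$$X^\mu-3\sqrt\mu\le\widehat X\le[X^\mu-\sqrt\mu]_+.$$
So $f^0(\widehat X)\le f^0(X^\mu)$. Every nonzero row or column of $\widehat X$ has lost mass at least $\sqrt\mu$ relative to $X^\mu$. Since $r\ge0$, we get
$$0\le r_i-(A\widehat X)_i\le\delta:=4n\sqrt\mu\le1.$$

As $w_i\le1$, lowering the $i$th marginal from $r_i$ to $(A\widehat X)_i$ raises its penalty by at most
$$\int_0^\delta\log(1/t)\,dt\le2\sqrt\delta.$$
If $w_i=0$, both marginals vanish and nothing changes. Therefore
$$F(\widehat X)-F(X^*)\le\mu+4n\sqrt\delta\le9n^{3/2}\mu^{1/4}=\epsilon.\qquad∎$$

### 4.2 Retrieval of Standard OT

Let $\Pi(\mathbf a,\mathbf b)$ be the set of nonnegative plans with marginals $\mathbf a,\mathbf b$. Let $\mathbf{OT}$ be the minimum of $\langle C,X\rangle$ over this set. In the rest of this section, $C$ is finite and nonzero.

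**Theorem 12.**

(i) For probability vectors $\mathbf a,\mathbf b$ and $0<\varepsilon\le\|C\|_\infty$, a plan in $\Pi(\mathbf a,\mathbf b)$ of cost at most $\mathbf{OT}+\varepsilon$ can be computed in $O(\mathcal T(n,\ell))$ iterations, where $\ell=\log(2n\|C\|_\infty/\varepsilon)$.

(ii) Suppose instead that $C,\mathbf a,\mathbf b$ are integral and $\alpha=\beta\ge1$. With $\ell=\log(2n\alpha\|C\|_\infty)$, the same bound suffices to compute $\mathbf{OT}$ exactly, and also the optimal plan if it is unique.

*Proof.* (i) Scale to $\|C\|_\infty=1$. Let $f^0(X)=\langle C,X\rangle$ on $X\ge0$, and let $g^0$ be the indicator of $\{w\}$. Optimal potentials can be chosen with
$$u_i=\min_j(C_{ij}-v_j),\qquad v_j=\min_i(C_{ij}-u_i),\qquad\max_iu_i=0.$$
Their entries lie in $[-1,1]$, so there is a saddle point of norm at most $\sqrt{3n}$. For $\mu=\varepsilon/(12n)$, Lemma 2 gives
$$\langle C,X^\mu\rangle\le\mathbf{OT}+\mu/4,\qquad\|AX^\mu-w\|_1\le3n\mu.$$
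Use Theorem 10 to compute $X\ge0$ with $\|X-X^\mu\|_2\le\mu$. Then $\|X-X^\mu\|_1\le n\mu$ and $\|AX-w\|_1\le5n\mu$. Fact D turns $X$ into a feasible plan of cost at most $\mathbf{OT}+\mu/4+11n\mu\le\mathbf{OT}+\varepsilon$.

(ii) Apply (i) after normalizing the masses, to obtain $Y\in\Pi(\mathbf a,\mathbf b)$ with error at most $1/(3\alpha)$. The vertices of $\Pi(\mathbf a,\mathbf b)$ are integral, so rounding $\langle C,Y\rangle$ gives $\mathbf{OT}$.

Every nonoptimal vertex costs at least $\mathbf{OT}+1$. Such vertices thus have total weight at most $1/(3\alpha)$ in any convex decomposition of $Y$. All entries of feasible plans lie in $[0,\alpha]$. If the optimum is unique, it is within $1/3$ of $Y$ in every entry, and rounding recovers it. ∎

### 4.3 Entropic OT

**Theorem 13.** Let $\mathbf a,\mathbf b$ be positive probability vectors, let $\eta>0$ be an entropic temperature, and let $\varepsilon\in(0,1)$. Put $W=\|C\|_\infty/\eta$ and $\ell=\log(2n(1+W)/\varepsilon)$. In $O(\mathcal T(n,\ell))$ iterations, one can compute $y=(u,v)$ such that
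$$X(y)_{ij}=a_ib_j\exp(u_i+v_j-C_{ij}/\eta)$$
satisfies $\|AX(y)-w\|_1\le\varepsilon$.

*Proof.* Take $f_{ij}^0(t)=tC_{ij}/\eta+\mathbf{KL}(t\|a_ib_j)$, and let $g^0$ be the indicator of $\{w\}$. Normalize the exact scaling potentials by $\sum_ia_ie^{u_i}=1$. The column equations give $v_j\in[0,W]$, and the row equations then give $|u_i|\le W$. So there is a saddle point of norm at most $R=\sqrt{1+2nW^2}$.

Let $\mu=\varepsilon/(20nR)$, and use Theorem 10 to compute $y$ with $\|y-y^\mu\|_2\le\mu R$. Optimality gives $X(y^\mu)_{ij}=X_{ij}^\mu\exp(\mu X_{ij}^\mu)$. Hence
$$\big|\log\big(X(y)_{ij}/X_{ij}^\mu\big)\big|\le3\mu R\le1.$$
Lemma 2 gives $\|AX^\mu-w\|_1\le\sqrt{2n}\,\mu R$, and thus $2\|X^\mu\|_1\le3$. Using $|e^t-1|\le2|t|$ for $|t|\le1$, we conclude that
$$\|AX(y)-w\|_1\le(18+\sqrt{2n})\mu R\le\varepsilon.\qquad∎$$

## 5 Optimality of the Dependence on $n$

**Definition 14.** A *local method* has a memory at every row, column and entry.

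- Initially, all memories may depend on $n,\mathbf a,\mathbf b,\tau,\eta,\varepsilon$ and a shared random seed. Only the memory of entry $(i,j)$ depends on $C_{ij}$.
- The method visits entries in an order that may depend on the shared data, but not on $C$.
- A visit to $(i,j)$ updates the memories of row $i$, column $j$ and entry $(i,j)$ by arbitrary functions of these memories and the time. If $C_{ij}=\infty$, nothing changes.
- The output $X_{ij}$ is a function of these three memories.

A Sinkhorn step or a dual gradient step can be simulated with $O(n^2)$ visits, since forbidden entries contribute nothing to the sums. The same holds for each iteration in Theorem 11. Methods that sample entries uniformly are local as well. The proof below adapts the chain instances of first-order complexity theory (Nesterov, 2004).

**Theorem 15.** Let $n$ be even, $\mathbf a=\mathbf b=\mathbf 1$, $\tau=1$, $\eta=0$ and $\varepsilon=1/(100n^2)$. Suppose that a local method returns an $\varepsilon$-approximate plan with probability at least $2/3$ for every $C\in\{0,\infty\}^{n\times n}$. Then its worst-case number of visits exceeds $n^3/160$.

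*Proof.* Choose independent uniformly random orderings $i_1,\dots,i_n$ of the rows and $j_1,\dots,j_n$ of the columns. Let $e_1,\dots,e_{2n-1}$ be the consecutive entries of the path $i_1,j_1,i_2,j_2,\dots,i_n,j_n$. In the first instance, these entries cost zero and all others are forbidden. In the second instance, $e_1$ is forbidden too.

*The instances require different outputs.* In the first instance, all marginals can equal 1. So $F(X)-\min F=\mathbf{KL}(AX\|r)$ with $r=\mathbf 1$.

In the second, put $c=\sqrt{n/(n-1)}$. Let $r$ equal $0$ on row $i_1$, $c$ on the other rows, and $1/c$ on the columns. These marginals are attained when row $i_{k+1}$ sends $c(n-k)/n$ to $j_k$ and $ck/n$ to $j_{k+1}$. For plans of finite cost, $F(X)-\mathbf{KL}(AX\|r)$ is constant, because the terms $\pm\|X\|_1\log c$ cancel. Again $F(X)-\min F=\mathbf{KL}(AX\|r)$.

The last column has only the allowed entry $e_{2n-1}$. Recall that $\mathbf{KL}(t\|t')\ge(\sqrt t-\sqrt{t'})^2$. In an $\varepsilon$-approximate plan, the square root of this entry is therefore within $1/(10n)$ of $1$ in the first instance. In the second, it is within $1/(10n)$ of $(1-1/n)^{1/4}\le1-1/(4n)$. No value works for both.

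*The difference travels slowly.* Run the method on both instances with the same seed. Extend the visiting order so that every entry recurs infinitely often. Put $t_{-1}=t_0=0$, and let $t_k$ be the first visit to $e_k$ after $t_{k-1}$. By induction, all memories on the path beyond $e_k$ agree in the two runs before time $t_k$. In particular, the outputs at $e_{2n-1}$ agree if the method stops before $t_{n-1}$.

Fix $k\le n/2$, and condition on the seed and on $i_1,j_1,\dots,i_{k-1},j_{k-1}$. Then $t_{2k-3}$ is determined, while $e_{2k-1}=(i_k,j_k)$ is uniform over at least $n^2/4$ entries. So
$$\Pr\big[t_{2k-1}-t_{2k-3}\le n^2/40\big]\le1/10.$$
By Markov's inequality, with probability at least $4/5$, fewer than $n/4$ of these $n/2$ gaps are that short. In that event $t_{n-1}>n^3/160$.

Hence, with probability at least $4/5$, a method using at most $n^3/160$ visits fails on one of the two instances. On some fixed instance, it fails with probability at least $2/5>1/3$. ∎

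On these instances, Theorem 11 uses $n^3\,\mathrm{polylog}\,n$ visits. The two bounds match up to logarithmic factors.

## 6 Conclusion

Local gradient methods solve UOT to high accuracy in $\widetilde\Theta(n)$ passes in the worst case. The costs and the smallest mass play no role, and the penalty and accuracy enter only through logarithms. The reason is general: for separable objectives, each of the two residuals can disturb the other only by an amount that the matrix controls, so one annealing cycle halves the error bound.

We have not optimized constants or logarithms, and we report no experiments. The exact dependence on $\log(1/\varepsilon)$ remains open.

## Appendix A. Supplementary Lemmas and Theorems

**Fact A** (Ben-Tal and Teboulle, 1990). Let $B$ have full column rank and let $W$ be positive diagonal. The minimizer of $\|W^{1/2}(Bw-c)\|_2$ is a convex combination of the vectors $B_S^{-1}c_S$, where $S$ ranges over the row sets for which $B_S$ is square and nonsingular. The weights are proportional to $\det(W_{SS})\det(B_S)^2$, by Cramer's rule and the Cauchy–Binet formula.

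**Fact B** (Schmidt, Le Roux and Bach, 2011, Proposition 4). Let $\Psi$ be the sum of a closed proper convex function and a 1-strongly convex function with $G$-Lipschitz gradient, where $G>1$. Run the accelerated proximal gradient method from $w_0$, with step $1/G$, momentum $(\sqrt G-1)/(\sqrt G+1)$, exact proximal steps and gradient errors at most $\xi$. With $\varrho=1-G^{-1/2}$,
$$\Psi(w_t)-\min\Psi\le\varrho^t\Big(\sqrt{2(\Psi(w_0)-\min\Psi)}+\sqrt2\,\xi\sum_{j=1}^t\varrho^{-j/2}\Big)^2.$$

**Fact C** (Ball, Carlen and Lieb, 1994). For $1<s\le2$, the function $\frac12\|\cdot\|_s^2$ is $(s-1)$-strongly convex for $\|\cdot\|_s$.

**Fact D** (Altschuler, Weed and Rigollet, 2017, Lemma 7). Let $X\ge0$, and let $\mathbf a,\mathbf b$ be probability vectors. One row scaling, one column scaling and one rank-one correction produce $Y\in\Pi(\mathbf a,\mathbf b)$ with
$$\|Y-X\|_1\le2\big(\|X\mathbf 1-\mathbf a\|_1+\|X^\top\mathbf 1-\mathbf b\|_1\big).$$
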